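# A short proof that the $\mathcal U$-Newton, Riemannian Newton and SQP directions coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite convex function be $C^\infty$-partly smooth relative to a manifold. Miller and Malick showed that, at a point of the manifold where the reduced Hessian is nonsingular, the $\mathcal U$-Newton, projected $\mathcal U$-Newton and Riemannian Newton methods have the same direction. When that Hessian is positive definite, this direction solves the sequential quadratic programming (SQP) subproblem with least-squares multipliers. The three Newton methods converge quadratically near a nondegenerate critical point on the manifold. We give a short, self-contained proof of these results. It compares smooth extensions of the function instead of parameterizations of the manifold, so that one application of the chain rule identifies all the Hessians.

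## 1. Introduction

### 1.1. Motivation

Suppose that a convex function $f:\mathbb R^n\to\mathbb R$ is partly smooth relative to a manifold $\mathcal M$. A Newton direction at $x\in\mathcal M$ can be built from the $\mathcal U$-Lagrangian, from geodesics, from the projection onto $\mathcal M$, or from the Lagrangian of the constraint $x\in\mathcal M$. The main result of Miller and Malick [14] is that these constructions agree when the dual parameters are properly chosen, and that the Newton iterations converge quadratically near a nondegenerate critical point. The first assertion is their Theorem 5.1, together with Theorem 3.4 and formula (4.13). The second consists of their Theorems 4.4, 4.7 and 4.10. We prove the two assertions as Theorems 3.3 and 4.1, with no added hypothesis.

The shortest route we know through the literature has five steps.

1. Show that the tangential and projection parameterizations follow geodesics to second order [14, 2].
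2. Show that such parameterizations produce the Riemannian Hessian [1, Prop. 5.5.5].
3. Identify that Hessian with the reduced Hessian of the Lagrangian [3, 4, 5].
4. Identify the $\mathcal U$-Lagrangian by means of Lewis's sensitivity theory [10, Th. 6.1], as in [14] and, recently, [12].
5. Prove convergence, for instance by Sprecher's direct argument [17].

Here steps 1–3 become one observation. The tangential, projection and SQP models each come from a smooth extension of $f|_{\mathcal M}$ whose gradient at $x$ is tangent, and all such extensions have the same second-order expansion on the tangent space (Section 3). We never compute a second derivative of a parameterization, a second fundamental form, or a derivative of a projector or multiplier. Step 4 becomes one use of the subgradient inequality (Section 2). Step 5 amounts to adding two Taylor expansions (Section 4).

The tools are classical, and their sources are given where they are used. The contribution is the shorter argument assembled from them.

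### 1.2. Notation and assumptions

**Differential geometry.** "Smooth" means $C^\infty$. All statements are local, so we fix an arbitrary point $\bar x$ of a smooth submanifold $\mathcal M\subset\mathbb R^n$ and work near it. There $\mathcal M=\{y\mid\Phi(y)=0\}$, with $\Phi$ smooth and $\mathrm D\Phi$ surjective. The tangent and normal spaces at $x\in\mathcal M$ are $\mathrm T(x)=\ker\mathrm D\Phi(x)$ and $\mathrm N(x)=\operatorname{range}\mathrm D\Phi(x)^*$. For $a\in\mathbb R^n$ near $\bar x$, set
$$
\mathrm D\Phi(a)^\dagger=\mathrm D\Phi(a)^*\big(\mathrm D\Phi(a)\mathrm D\Phi(a)^*\big)^{-1},\qquad P_a=I-\mathrm D\Phi(a)^\dagger\,\mathrm D\Phi(a).
$$
Both are smooth in $a$, and $P_a$ is the orthogonal projector onto $\ker\mathrm D\Phi(a)$.

A geodesic is a curve in $\mathcal M$ with normal acceleration. We use one standard fact about geodesics [6, Ch. 3]: the exponential map $(x,u)\mapsto\varphi^{\exp}_x(u)$ is smooth near the zero section of the tangent bundle, and $t\mapsto\varphi_x^{\exp}(tu)$ is the geodesic leaving $x$ with velocity $u$.

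**Partial smoothness.** The following assumption, taken from [14], holds throughout.

**Assumption 1.1.** *The function $f:\mathbb R^n\to\mathbb R$ is convex and partly smooth [10] relative to $\mathcal M$. That is, at every $x\in\mathcal M$:*

*(i) $f$ agrees on $\mathcal M$, near $x$, with a smooth function $\bar f$;*

*(ii) for nonzero $d\in\mathrm N(x)$, the function $t\mapsto f(x+td)$ has no derivative at $0$;*

*(iii) the restriction of $\partial f$ to $\mathcal M$ is continuous at $x$.*

From convex analysis we need that $\partial f(x)$ is nonempty, convex and compact, and that $f'(x;d)=\max_{g\in\partial f(x)}g^\top d$ [15, Th. 23.4]. We write $B(0,r)$ for the closed ball, and ri and aff for the relative interior and affine hull.

Following [9], for $g\in\partial f(x)$ put
$$
\mathcal V(x)=\operatorname{span}(\partial f(x)-g),\qquad \mathcal U(x)=\mathcal V(x)^\perp,
$$
and let $g_{\mathcal U}(x)$ be the projection of $g$ onto $\mathcal U(x)$. These three objects do not depend on $g$. The $\mathcal U$-Lagrangian at $x$ is
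$$
L^g_{\mathcal U}(u)=\inf_{v\in\mathcal V(x)}\{f(x+u+v)-g^\top v\},\qquad u\in\mathcal U(x).
$$
Its Hessian at $0$, if there is one, is called the $\mathcal U$-Hessian.

### 1.3. The methods

For $x\in\mathcal M$ and small $u\in\mathrm T(x)$, let $\varphi_x^{\tan}(u)=x+u+v(u)$ be the point of $\mathcal M$ with $v(u)\in\mathrm N(x)$ small. Let $\varphi_x^{\rm proj}(u)$ be the point of $\mathcal M$ nearest to $x+u$. Lemma 2.2 justifies both definitions. Each $\varphi\in\{\varphi^{\tan},\varphi^{\rm proj},\varphi^{\exp}\}$ gives an iteration
$$
x\leftarrow\varphi_x(h),\qquad h=-[\nabla^2(f\circ\varphi_x)(0)]^{-1}\nabla(f\circ\varphi_x)(0). \tag{1.1}
$$
These are the $\mathcal U$-Newton, projected $\mathcal U$-Newton and Riemannian Newton methods. Their directions are denoted by $h_{\tan}$, $h_{\rm proj}$ and $h_{\exp}$.

The intrinsic Newton direction is $h_{\rm R}=-[\nabla^2_{\mathcal M}f(x)]^{-1}\nabla_{\mathcal M}f(x)$. Here the Riemannian gradient and Hessian are defined by
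$$
\nabla_{\mathcal M}f(x)=P_x\nabla\bar f(x),\qquad \nabla^2_{\mathcal M}f(x)=P_x\,\mathrm DG(x)|_{\mathrm T(x)}, \tag{1.2}
$$
where $G$ is any smooth extension of the vector field $\nabla_{\mathcal M}f$.

Finally, let $L(y,\lambda)=\bar f(y)+\lambda^\top\Phi(y)$, and let the least-squares multiplier $\lambda(x)$ minimize $\|\nabla\bar f(x)+\mathrm D\Phi(x)^*\lambda\|$. The SQP subproblem is
$$
\min_d\ \nabla\bar f(x)^\top d+\tfrac12d^\top\nabla_y^2L(x,\lambda(x))\,d\quad\text{s.t.}\quad\Phi(x)+\mathrm D\Phi(x)d=0. \tag{1.3}
$$
Its *reduced Hessian* is the operator
$$
H(x)=P_x\nabla_y^2L(x,\lambda(x))|_{\mathrm T(x)}.
$$

## 2. The Manifold and the $\mathcal U$-Lagrangian

This section constructs the parameterizations and expresses the $\mathcal U$-objects in terms of $f|_{\mathcal M}$. All the arguments are of first order.

### 2.1. Tangent and normal spaces

**Lemma 2.1 ($\mathcal U$ is the tangent space).** *For $x\in\mathcal M$ we have $\mathcal V(x)=\mathrm N(x)$, $\mathcal U(x)=\mathrm T(x)$ and $g_{\mathcal U}(x)=\nabla_{\mathcal M}f(x)$.*

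*Proof.* If $g\in\partial f(x)$, then $x$ locally minimizes $y\mapsto\bar f(y)-g^\top y$ on $\mathcal M$, so $g-\nabla\bar f(x)\in\mathrm N(x)$. Hence $\mathcal V(x)\subset\mathrm N(x)$ and $P_xg=\nabla_{\mathcal M}f(x)$. If $d\in\mathrm N(x)$ is orthogonal to $\mathcal V(x)$, then $g^\top d$ is constant on $\partial f(x)$. Thus $f'(x;d)=-f'(x;-d)$, and Assumption 1.1(ii) forces $d=0$. □

### 2.2. Returning to the manifold

As in [2], we treat the two ways of returning to $\mathcal M$ together.

**Lemma 2.2 (Return maps).** *There are smooth maps $(x,z)\mapsto\pi_x(z)$ and $z\mapsto\pi(z)$, defined for $x\in\mathcal M$ and $z\in\mathbb R^n$ near $\bar x$, with the following properties. Among the points $y\in\mathcal M$ in a fixed neighborhood of $\bar x$,*

- *$\pi_x(z)$ is the only one with $z-y\in\mathrm N(x)$;*
- *$\pi(z)$ is the only one with $z-y\in\mathrm N(y)$.*

*Moreover, $\pi(z)$ is the unique point of $\mathcal M$ nearest to $z$.*

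*Proof.* For $a,z,y\in\mathbb R^n$ near $\bar x$, let
$$
E(a,z,y)=P_a(y-z)+\mathrm D\Phi(a)^\dagger\Phi(y).
$$
The two terms are orthogonal and $\mathrm D\Phi(a)^\dagger$ is injective. So $E=0$ exactly when $y\in\mathcal M$ and $z-y\in\operatorname{range}\mathrm D\Phi(a)^*$. At $(\bar x,\bar x,\bar x)$ we have $\mathrm D_yE=I$, and $\mathrm D_aE=0$ because $E(\cdot,\bar x,\bar x)\equiv0$. The implicit function theorem therefore solves each of $E(x,z,y)=0$ and $E(y,z,y)=0$ for $y$, which gives $\pi_x$ and $\pi$.

Since $\mathcal M$ is closed near $\bar x$, points of $\mathcal M$ nearest to $z$ exist. Any such point $y$ satisfies $\|y-\bar x\|\le2\|z-\bar x\|$ and $z-y\in\mathrm N(y)$, so $y=\pi(z)$. □

Thus
$$
\varphi_x^{\tan}(u)=\pi_x(x+u),\qquad\varphi_x^{\rm proj}(u)=\pi(x+u). \tag{2.1}
$$
By uniqueness, $\pi_x$ and $\pi$ fix the points of $\mathcal M$ near $x$, and send $x+w$ to $x$ for small $w\in\mathrm N(x)$. Consequently
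$$
\mathrm D\pi_x(x)=\mathrm D\pi(x)=P_x. \tag{2.2}
$$
So all three parameterizations are smooth in $(x,u)$, with $\varphi_x(0)=x$ and $\mathrm D\varphi_x(0)u=u$. For $x\in\mathcal M$ near $\bar x$, they are defined on a ball of fixed radius in $\mathrm T(x)$ and satisfy
$$
\varphi_x(u)=x+u+O(\|u\|^2)\quad\text{uniformly in }x. \tag{2.3}
$$

### 2.3. The $\mathcal U$-Lagrangian

The next statement is obtained in [14] from [10, Th. 6.1]; see [11] for related growth estimates. Convexity allows a direct proof.

**Lemma 2.3 (The infimum is attained on $\mathcal M$).** *Let $x\in\mathcal M$ and $g\in\operatorname{ri}\partial f(x)$. For small $u\in\mathcal U(x)$, the infimum defining $L_{\mathcal U}^g(u)$ is attained at $v(u)$ and nowhere else. In particular,*
$$
L^g_{\mathcal U}(u)=f(\varphi_x^{\tan}(u))-g^\top v(u).
$$

*Proof.* Choose $r>0$ with $g+(B(0,2r)\cap\mathcal V(x))\subset\partial f(x)$. Applying Assumption 1.1(iii) to a finite $r/2$-net of the compact set $\partial f(x)$ gives
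$$
\partial f(x)\subset\partial f(y)+B(0,r)\quad\text{for all }y\in\mathcal M\text{ near }x.
$$
For such $y$ and any nonzero $w\in\mathcal V(x)$, pick $s\in\partial f(y)$ within distance $r$ of $g+2rw/\|w\|$. Then
$$
f(y+w)\ \ge\ f(y)+s^\top w\ \ge\ f(y)+g^\top w+r\|w\|.
$$
Take $y=x+u+v(u)$ and $w=v-v(u)$, where $v\ne v(u)$ is arbitrary in $\mathcal V(x)$. □

## 3. The Common Newton Direction

### 3.1. Level extensions

The second-order comparison rests on the following class of functions.

**Definition 3.1.** *A* level extension *of $f|_{\mathcal M}$ at $x\in\mathcal M$ is a smooth function $F$, defined near $x$ in $\mathbb R^n$, that agrees with $f$ on $\mathcal M$ and satisfies $\nabla F(x)\in\mathrm T(x)$.*

**Lemma 3.2 (All level extensions give the same model).** *Let $F$ be a level extension at $x$. Then $\nabla F(x)=\nabla_{\mathcal M}f(x)$. The functions $u\mapsto F(x+u)$ and $f\circ\varphi_x^{\exp}$, defined near $0$ in $\mathrm T(x)$, have the same gradient and the same Hessian at $0$.*

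*Proof.* Since $F-\bar f$ vanishes on $\mathcal M$, its gradient at $x$ is normal. Hence $\nabla F(x)=P_x\nabla F(x)=P_x\nabla\bar f(x)$. Along the geodesic $y(t)=\varphi_x^{\exp}(tu)$ we have $f\circ y=F\circ y$, so
$$
(f\circ y)'(0)=\nabla F(x)^\top u,\qquad (f\circ y)''(0)=u^\top\nabla^2F(x)u+\nabla F(x)^\top\ddot y(0).
$$
The last term is zero, because $\nabla F(x)$ is tangent and $\ddot y(0)$ is normal. A symmetric operator is determined by its quadratic form, so the Hessians agree. □

This is the classical computation behind second-order optimality conditions, and its relevance to the Lagrangian is well known [7, 8]. Computing intrinsic derivatives from an extension such as $\bar f\circ\pi$ is the principle of the closest point method [16, 13]. Because Definition 3.1 constrains the gradient at one point only, it covers the Lagrangian, the closest point extension and the tangential construction at once.

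### 3.2. Connection among the methods

**Theorem 3.3 (Equality of the directions).** *Under Assumption 1.1, let $x\in\mathcal M$.*

*(i) For each $\varphi\in\{\varphi^{\tan},\varphi^{\rm proj},\varphi^{\exp}\}$,*
$$
\begin{aligned}
\nabla(f\circ\varphi_x)(0)&=\nabla_{\mathcal M}f(x)=g_{\mathcal U}(x)=\nabla\bar f(x)+\mathrm D\Phi(x)^*\lambda(x),\\
\nabla^2(f\circ\varphi_x)(0)&=\nabla^2_{\mathcal M}f(x)=H(x).
\end{aligned}
$$

*(ii) If $H(x)$ is nonsingular, then $h_{\tan}$, $h_{\rm proj}$, $h_{\exp}$ and $h_{\rm R}$ all equal*
$$
h(x):=-H(x)^{-1}g_{\mathcal U}(x).
$$
*This vector is the unique stationary point of (1.3). It is the unique solution of (1.3) if $H(x)$ is positive definite.*

*(iii) If $g_{\mathcal U}(x)\in\operatorname{ri}\partial f(x)$, then $L_{\mathcal U}^{g_{\mathcal U}}=f\circ\varphi_x^{\tan}$ near $0$. In particular, its $\mathcal U$-Hessian exists and equals $H(x)$.*

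*Proof.* (i) The three functions
$$
L(\cdot,\lambda(x)),\qquad\bar f\circ\pi_x,\qquad\bar f\circ\pi
$$
agree with $f$ on $\mathcal M$ near $x$. The first is level at $x$, because the least-squares residual $\nabla\bar f(x)+\mathrm D\Phi(x)^*\lambda(x)$ is orthogonal to $\operatorname{range}\mathrm D\Phi(x)^*$. The other two are level at $x$ by (2.2).

Evaluate them at $x+u$, with $u\in\mathrm T(x)$. The first has Hessian $H(x)$ at $u=0$. By (2.1), the other two become $f\circ\varphi_x^{\tan}$ and $f\circ\varphi_x^{\rm proj}$. Lemmas 3.2 and 2.1 now give all the equalities except the one involving $\nabla^2_{\mathcal M}f$.

For that one, note that $F=\bar f\circ\pi$ is level at every point of $\mathcal M$ near $\bar x$. At all such points we have just shown that
$$
\nabla F(x)=\nabla_{\mathcal M}f(x)=g_{\mathcal U}(x),\qquad P_x\nabla^2F(x)|_{\mathrm T(x)}=H(x). \tag{3.1}
$$
Taking $G=\nabla F$ in (1.2) gives $\nabla^2_{\mathcal M}f(x)=H(x)$.

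(ii) The four directions agree by (i). Since $\Phi(x)=0$, problem (1.3) is the minimization of $g_{\mathcal U}(x)^\top d+\frac12d^\top H(x)d$ over $d\in\mathrm T(x)$, and the remaining claims follow.

(iii) Apply Lemma 2.3 with $g=g_{\mathcal U}(x)$, which is orthogonal to $v(u)$. Then use (i). □

*Remark 3.4.* The comparison of the three functions $f\circ\varphi_x$ used only the smoothness of $f|_{\mathcal M}$. Applied to the coordinate functions in place of $f$, it shows that the three parameterizations differ by $O(\|u\|^3)$. Theorems 4.5 and 4.9 of [14], which are steps of the original proof, thus become corollaries.

### 3.3. The relative interior condition

The hypothesis of part (iii) is the one under which [14, Th. 2.5] provides the $\mathcal U$-Hessian. It cannot be weakened to the mere existence of that Hessian.

*Example 3.5 (A boundary subgradient).* Write $t_+=\max\{t,0\}$, and let
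$$
f(a,b)=a^2+\big((|a|+b)_+\big)^2+b_+,\qquad\mathcal M=\mathbb R\times\{0\}.
$$
This function is convex, with $f(a,0)=2a^2$ and $\partial f(a,0)=\{4a\}\times[\,2|a|,\,2|a|+1\,]$. So Assumption 1.1 holds. At the origin, $g_{\mathcal U}=0$ is an endpoint of the subdifferential, and $L^0_{\mathcal U}(a,0)=\inf_bf(a,b)=a^2$. The $\mathcal U$-Hessian equals $2$, whereas $H(0)=4$.

## 4. Quadratic Convergence

By (3.1), the single smooth function $F=\bar f\circ\pi$ supplies the gradient and Hessian at every iterate near $\bar x$. The usual Newton estimate can therefore be carried out in $\mathbb R^n$. As in [17], we expand at the current point and evaluate at the solution, but we need neither the inverse of a parameterization nor the geodesic distance.

**Theorem 4.1 (Quadratic convergence of the three methods).** *Under Assumption 1.1, let $\bar x\in\mathcal M$ satisfy one of the following conditions:*

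*(a) $g_{\mathcal U}(\bar x)=0$ and $H(\bar x)$ is nonsingular;*

*(b) $0\in\partial f(\bar x)$, and the $\mathcal U$-Hessian $\nabla^2L^0_{\mathcal U}(0)$ at $\bar x$ exists and is nonsingular.*

*Let $\varphi\in\{\varphi^{\tan},\varphi^{\rm proj},\varphi^{\exp}\}$. Then there is a constant $C$ such that, for all $x\in\mathcal M$ near $\bar x$, the update (1.1) is well defined and*
$$
\|\varphi_x(h(x))-\bar x\|\le C\|x-\bar x\|^2.
$$
*In particular, the iteration converges quadratically to $\bar x$ from every sufficiently close point of $\mathcal M$.*

*Proof.* Assume (a). For $x\in\mathcal M$ near $\bar x$, set
$$
A_x=P_x\nabla^2F(x)+(I-P_x).
$$
By (3.1), this operator is block triangular on $\mathrm T(x)\oplus\mathrm N(x)$, with diagonal blocks $H(x)$ and $I$. It is continuous in $x$ and invertible at $\bar x$, so it has a uniformly bounded inverse near $\bar x$. Hence $H(x)$ is nonsingular there, and $A_xh(x)=-g_{\mathcal U}(x)$.

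Put $e=\bar x-x$. Taylor's formula and (3.1) give, uniformly in $x$,
$$
\begin{aligned}
0&=\nabla F(\bar x)=g_{\mathcal U}(x)+\nabla^2F(x)e+O(\|e\|^2),\\
0&=\Phi(\bar x)=\mathrm D\Phi(x)e+O(\|e\|^2).
\end{aligned}
$$
Multiply the first line by $P_x$ and the second by $\mathrm D\Phi(x)^\dagger$, then add. The result is $A_x(e-h(x))=O(\|e\|^2)$, so $h(x)=e+O(\|e\|^2)$. For $x$ near $\bar x$, the vector $h(x)$ therefore lies in the domain of $\varphi_x$, and (2.3) yields
$$
\varphi_x(h(x))=x+e+O(\|e\|^2)=\bar x+O(\|e\|^2).
$$
On a small ball around $\bar x$ where also $C\|x-\bar x\|\le\frac12$, each step at least halves the error. The iterates stay in that ball and converge.

It remains to show that (b) implies (a). Under (b), the point $\bar x$ minimizes $f$ and $g_{\mathcal U}(\bar x)=0$. For small $u\in\mathcal U(\bar x)$,
$$
f(\bar x)\le L^0_{\mathcal U}(u)\le f(\varphi^{\tan}_{\bar x}(u))=f(\bar x)+\tfrac12u^\top H(\bar x)u+O(\|u\|^3).
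$$
Hence $0\preceq\nabla^2L^0_{\mathcal U}(0)\preceq H(\bar x)$. The middle operator is nonsingular, so $H(\bar x)$ is positive definite. □

*Remark 4.2.* By Theorem 3.3(i), condition (a) is the hypothesis of Theorems 4.4 and 4.10 of [14]. Condition (b) is that of their Theorem 4.7. Neither requires $0\in\operatorname{ri}\partial f(\bar x)$. The proof also applies to the update $x\leftarrow\varphi_x(h(x))$ for any family of maps into $\mathcal M$ satisfying (2.3), which includes [14, Lemma 4.3].
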